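# Every Closed Set of Risk Levels Is an Average-Value-at-Risk Optimality Region of a Finite Discounted Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal first action of a finite Markov Decision Process (MDP) depends on the level $\tau$ when the Average-Value-at-Risk ($AVaR_\tau$) of the infinite horizon discounted cost is minimized. The sets of levels at which the individual actions are exactly optimal are closed in $(0,1)$ and cover this interval. We show that there is no other restriction. For a given number of first actions and a given discount factor, a single one-parameter family of finite MDPs produces every such cover. With rational data and a rational discount factor, exactly the covers by effectively closed sets occur. In particular, the optimal action can switch on a set of levels of Lebesgue measure arbitrarily close to one, and it need not settle as $\tau\to0$ or $\tau\to1$.

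**Key words:** Markov Decision Process, Average-Value-at-Risk, Risk aversion, Parametric optimization, Universality.

**AMS subject classifications:** 90C40, 90C31, 91B06.

## 1. Introduction

Many optimality criteria for Markov Decision Processes (MDPs) contain a parameter which the decision maker has to choose, and one would like to know how the optimal decision reacts to it. For finite models the answer is often simple. Under the expected discounted cost, the optimal actions change only finitely often as the discount factor varies, see Blackwell (1962) and Smallwood (1966). Marthe et al. (2025) use a similar property of the risk parameter of the exponential criterion over a finite horizon. Bäuerle et al. (2026) study the stability of optimal policies for the discounted exponential criterion.

For the Average-Value-at-Risk ($AVaR_\tau$) the parameter is the level $\tau\in(0,1)$. Bäuerle & Ott (2011) solve this problem for each fixed $\tau$ by adding a cost threshold to the state. They regard $\tau$ as a degree of risk aversion which leads from the expectation to the worst case, and in a casino example they observe increasingly cautious play as $\tau$ grows. Later work treats all levels together. Chow et al. (2015) make the level a state variable, using a decomposition of Pflug & Pichler (2016). Hau et al. (2023) and Godbout & Durand (2025) show the limits of this approach with small examples in which the optimal action changes with the level. Muni et al. (2026) approximate the solutions for all levels in one computation.

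The closest earlier construction that we know is due to Piribauer & Baier (2024). In undiscounted MDPs with integer weights of both signs, they make the optimal decision, as a function of the accumulated weight, follow the signs of a given linear recurrence sequence. They deduce that the threshold problem for $AVaR_\tau$ is at least as hard as the Positivity problem. None of these papers determines which kinds of dependence on $\tau$ are possible.

In this paper we answer this question for the first action of a finite MDP with infinite horizon. Call the set of levels at which some optimal policy starts with action $i$ the *optimality region* of $i$. These regions are closed in $(0,1)$ and cover it. We prove that, conversely, any closed sets $F_1,\dots,F_k$ which cover $(0,1)$ are the optimality regions of a finite MDP. The size of the MDP depends only on $k$ and on an upper bound $\beta_0<1$ for the discount factor. The sets enter through one real parameter in the first transition. We also characterize the regions of models with rational data. Thus the existence theorem of Bäuerle & Ott (2011) cannot be supplemented by any further general statement on the shape of these regions, even for models of bounded size. The result concerns exact optimality, and we make no such claim for generic models (see Remark 5.3).

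The proof lets the optimal threshold carry out a computation whose input is $\tau$. Several ingredients are classical. Representing signed matrices by stochastic ones goes back to Turakainen (1969), see also Rote (2024). Madani et al. (2003) use probabilistic automata to encode computations in MDPs whose state cannot be observed. We use counter machines (Minsky 1967), their simulation by piecewise affine maps (cf. Koiran et al. 1994), and the idea of Siegelmann & Sontag (1994) to store an oracle in a real parameter. What has to be added is a way to make a fully informed decision maker execute such a program, and to let the program read $\tau$ to unlimited precision at every level.

Section 2 introduces the optimality regions and derives the necessary conditions. Section 3 describes the program. In Section 4 we turn it into an MDP and prove the main result, Theorem 4.4. Section 5 contains examples.

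## 2. Optimality Regions for the Average-Value-at-Risk

A *finite model* consists of a finite state space $E$, an initial state $x_0$, finite non-empty action sets $D(x)$ and a kernel $\mathbb Q(\cdot\,|\,x,a)$ with finite support in $E\times\mathbb R_+$. The kernel gives the joint distribution of the next state and the cost. The model is *rational* if all costs and probabilities are rational. Policies are deterministic and may depend on the whole history. For a discount factor $\beta\in(0,1)$ and stage costs $C_n$ we put
$$C^N:=\sum_{n=0}^N\beta^nC_n,\qquad C^\infty:=\sum_{n=0}^\infty\beta^nC_n .$$

For a bounded random variable $X$ let $VaR_t(X):=\inf\{s:\mathbb P(X\le s)\ge t\}$. With $\alpha:=1-\tau$ we have
$$\alpha\,AVaR_\tau(X):=\int_\tau^1VaR_t(X)\,dt=\min_{s\in\mathbb R}\big\{\alpha s+\mathbb E[(X-s)^+]\big\},$$
see Rockafellar & Uryasev (2002). Define
$$w(x,s):=\inf_\pi\mathbb E^\pi_x[(C^\infty-s)^+],\qquad Lw(x,s,a):=\beta\int w\Big(x',\frac{s-c}{\beta}\Big)\,\mathbb Q(dx'\times dc\,|\,x,a).$$
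We use the following special case of Theorems 4.3 and 4.4 in Bäuerle & Ott (2011).

**Theorem 2.1.** *In a finite model, $w(x,\cdot)$ is non-increasing and 1-Lipschitz, the infimum which defines $w(x,s)$ is attained, and $w(x,s)=\min_{a\in D(x)}Lw(x,s,a)$.*

Hence the minimum of $(1-\tau)AVaR^\pi_\tau(C^\infty)$ over all policies which start with action $a$ is attained, and it equals
$$G_a(\tau):=\min_{s\in\mathbb R}\big\{(1-\tau)s+Lw(x_0,s,a)\big\}.\tag{2.1}$$

**Definition 2.2.**

a) The *optimality region* of $a\in D(x_0)$ is $R_a:=\{\tau\in(0,1):G_a(\tau)=\min_{a'}G_{a'}(\tau)\}$.

b) A set $F\subset(0,1)$ is *effectively closed* if some algorithm prints a finite or infinite list of open intervals with rational endpoints whose union is $(0,1)\setminus F$.

Closed sets of levels are always understood relative to $(0,1)$.

**Lemma 2.3.** *For every finite model the following holds.*

a) *The optimality regions are closed and cover $(0,1)$.*

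b) *If the model and $\beta$ are rational, the regions are effectively closed.*

c) *If $C^\infty$ is replaced by $C^N$, each region is a finite union of intervals and points.*

*Proof.* Let $G^N_a$ be the analogue of $G_a$ for $C^N$. The policies generate finitely many distributions of $C^N$, each with finite support. So $G_a^N$ is continuous and piecewise linear on $[0,1]$ with finitely many pieces, which gives c).

If $\bar C$ bounds the stage costs and $\varepsilon_N:=\beta^{N+1}\bar C/(1-\beta)$, then $G^N_a\le G_a\le G_a^N+\varepsilon_N$. Thus $G_a$ is continuous, and a) follows. Moreover,
$$(0,1)\setminus R_a=\bigcup_{N}\bigcup_{a'}\{\tau\in(0,1):G_a^N(\tau)>G_{a'}^N(\tau)+\varepsilon_N\}.$$
In the rational case each set on the right is a finite union of rational open intervals which can be computed. This proves b). □

Our aim is to prove the converses of a) and b). We fix the number $k\ge2$ of first actions.

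## 3. A Program which Reads the Risk Level

The MDP in the next section will compare affine scores, but only up to an error. We therefore need programs which tolerate such errors.

**Definition 3.1.** A *register program* with $d$ registers has finitely many *modes* $p$. Each mode has a finite non-empty set $A(p)$ of *instructions*. An instruction $a$ consists of

(i) a next mode $p_a$,

(ii) an affine map $M_a:\mathbb R^d\to\mathbb R^d$ whose coefficients, including the constant terms, lie in $[-3,3]$,

(iii) a *shift* $b_a\in[-1,1]$,

(iv) a *score* $\ell_a(z)+c_ae$ for $z\in\mathbb R^d$ and $e\in\mathbb R$, where $\ell_a$ is affine and the numbers $c_a$, $a\in A(p)$, are distinct.

All coefficients are rational. With $\Lambda:=4(d+1)$, the instruction $a\in A(p)$ changes the *configuration* $(p,z,e)$ into
$$\big(p_a,\;M_a(z),\;\Lambda(e-b_a)\big).\tag{3.1}$$
An instruction is *permitted* if its score exceeds the smallest score in $A(p)$ by at most 1. A *run* is an infinite sequence of steps by permitted instructions.

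Every finite sequence of permitted steps can be extended to a run.

Next we code $k$ open sets by one number. For a sequence $\zeta\in\{-1,1\}^{\mathbb N}$ put
$$q(\zeta):=2\sum_{m\ge1}\zeta_m3^{-m}\in[-1,1].$$
The number of leading ones in $\zeta$ selects a machine from a standard enumeration of the oracle Turing machines. The part of $\zeta$ after the first $-1$ serves as its oracle. We read the output as a list of pairs $(i,I)$, where $1\le i\le k$ and $I\subset(0,1)$ is a rational open interval. If $\zeta$ contains no $-1$, the list is empty. Let $O_i(\zeta)$ be the union of the listed intervals with label $i$.

Every $k$-tuple of open subsets of $(0,1)$ equals $(O_1(\zeta),\dots,O_k(\zeta))$ for some $\zeta$, because the oracle may simply contain the list. If the complements are effectively closed, no oracle is needed. Then $\zeta$ can be taken eventually constant, and $q(\zeta)$ is rational.

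**Lemma 3.2.** *There is a register program with a start mode $p_*$ and modes $\mathrm{alarm}_1,\dots,\mathrm{alarm}_k$ which has the following property. Let $\zeta\in\{-1,1\}^{\mathbb N}$, and let $j,j',l\in\mathbb N_0$, $n\in\mathbb N$ and $e_0\in[-1,1]$ be such that*
$$\tau:=\Big(\frac34\Big)^{j'}-\Big(\frac34\Big)^{j+j'}\,\frac{l+\frac34e_0}{n}\tag{3.2}$$
*lies in $(0,1)$. Consider any run which starts in mode $p_*$ with*
$$z=(2^{-j},2^{-j'},2^{-l},2^{-n},q(\zeta),0,1,\dots,1),\qquad e=e_0.\tag{3.3}$$

a) *Throughout the run, $\|z\|_\infty\le2$ and $|e|\le1$.*

b) *The run visits $\mathrm{alarm}_i$ if and only if $\tau\in O_i(\zeta)$.*

*Proof.* We begin with an ordinary algorithm. It receives $j,j',l,n$. It can read the signs $\zeta_1,\zeta_2,\dots$ and a stream of digits $t_1,t_2,\ldots\in\{-1,0,1\}$ such that
$$r_m:=2^m\Big(e_0-\sum_{i=1}^mt_i2^{-i}\Big)\in[-1,1]\quad\text{for all }m.\tag{3.4}$$
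In round $m$ it reads $\zeta_m$ and $t_m$. From (3.2) and (3.4) it obtains a closed rational interval $I_m\ni\tau$ of length at most $2^{1-m}$. It then simulates $m$ steps of the machine described by $\zeta$, as far as the signs read so far allow. For each $i$ such that a pair $(i,I)$ with $I_m\subset I$ has been listed, it raises alarm $i$. Then it starts the next round. Whichever digits satisfying (3.4) are supplied, alarm $i$ is raised at some time if and only if $\tau\in O_i(\zeta)$.

Counter machines can simulate Turing machines (Minsky 1967). So we can write the algorithm with finitely many counters and finitely many lines, each of which does one of the following:

- it increments a counter;
- it branches on whether a counter is zero, and decrements the counter if it is not;
- it reads a sign or a digit and branches on it;
- it raises an alarm (we use one such line for each $i$).

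Four counters initially hold $j,j',l,n$, and the others hold zero.

A counter with value $v$ is stored in a register as $2^{-v}$. In addition we use three registers $q:=z_5$, $f:=z_6$ and $g:=z_7$. This agrees with (3.3), and it fixes $d\ge7$ and $\Lambda\ge32$. Each line is replaced by two consecutive modes.

The first mode *refreshes* $e$. It has one instruction for each $b\in\Lambda^{-2}\mathbb Z\cap[-1,1]$, with shift $b$, score $2\Lambda^4(b^2-2be)$ and effect
$$(f,g)\mapsto(f+bg,\;g/\Lambda).$$
The second mode *executes* the line according to the following table. All its instructions have shift 0. After the listed effect they divide $g$ by $\Lambda$, and they lead to the first mode of the appropriate next line.

| line | instructions | effect | score |
|---|---|---|---|
| increment $z_i$ | one | $z_i\mapsto z_i/2$ | $0$ |
| test $z_i$ | $t=1$ (zero), $t=-1$ (positive) | $z_i\mapsto2z_i$ if $t=-1$ | $t(3-4z_i)+te$ |
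| read a sign | $t\in\{-1,1\}$ | $q\mapsto3q-2t$ | $-3tq+te$ |
| read a digit | $t\in\{-1,0,1\}$ | $(f,g)\mapsto(2f-t,2g)$ | $4(t^2-4tf)+te$ |
| raise alarm $i$ | one | none | $0$ |

The executing mode in the last row is $\mathrm{alarm}_i$.

We show by induction that before every refreshing step the counters are represented correctly, $q$ codes the unread signs, and
$$|e|\le1,\qquad 0<g\le1,\qquad f+ge=r_m\in[-1,1],$$
where $m$ is the number of digits read so far. This is true at the start.

In a refreshing step the score equals $2\Lambda^4(b-e)^2$ up to a term which does not depend on $b$. Some $b$ lies within $\frac12\Lambda^{-2}$ of $e$. So every permitted $b$ satisfies $(b-e)^2\le\frac34\Lambda^{-4}$. After the step we have $|e|\le1/\Lambda$ and $g\le1/\Lambda$, while $f+ge$ is unchanged.

In the executing step the term $te$ therefore changes a difference of scores by at most $2/\Lambda<1$. It suffices to show that, without this term, each wrong instruction has a score at least 2 above that of another instruction. For a test this holds because $z_i=1$ or $z_i\le\frac12$. For a sign it holds because $|q|\ge\frac13$ and the sign of $q$ is the next unread sign.

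A digit $t$ is wrong if $|2r_m-t|>1$. Suppose that $2r_m-t>1$, the other case being symmetric. Then $t<1$, so $t+1$ is a digit as well. Since $|f-r_m|\le\Lambda^{-2}$, the score of $t$ exceeds that of $t+1$ by
$$4\big(2(2f-t)-1\big)>4-16\Lambda^{-2}>2 .$$
Thus only correct instructions are permitted.

Reading the digit $t$ turns $f+ge$ into $2r_m-t=r_{m+1}$, and the other lines leave $f+ge$ unchanged. After the step $|e|\le1$ and $g\le2\Lambda^{-2}$. This completes the induction. Part a) follows since $|f|\le|r_m|+|ge|\le2$ at all times, and b) follows from the property of the algorithm. □

## 4. Construction of the Markov Decision Process

We first build a *base model* which executes the program of Lemma 3.2 when $\beta\le\frac12$ is small. The restriction on $\beta$ is removed at the end.

The registers are stored in a probability distribution on $Y:=\{0,\dots,d\}\times\{-1,1\}$. For $v\in[-1,1]^{d+1}$ and $\ell\in\mathbb R^{d+1}$ define a distribution and a function on $Y$ by
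$$\nu[v](i,t):=\frac{1+tv_i}{2(d+1)},\qquad\chi[\ell](i,t):=(d+1)\,t\,\ell_i .$$
Let $S$ be a symmetric stochastic matrix and $M$ a matrix with $|M_{ij}|\le S_{ij}$, both indexed by $\{0,\dots,d\}$. Then
$$P[S,M]\big((j,t),(i,t')\big):=\tfrac12\big(S_{ij}+tt'M_{ij}\big)$$
is a stochastic matrix on $Y$. We write $\nu\chi$ for the mean of $\chi$ under $\nu$. Summing over the sign $t$ gives
$$\nu[v]\,\chi[\ell]=\ell\cdot v,\qquad\nu[v]\,P[S,M]=\nu[Mv].\tag{4.1}$$

The states of the base model are pairs $(p,y)$ of a mode $p$ and a point $y\in Y$, together with a cost-free absorbing state $\partial$. The admissible actions depend only on the mode. An action $a$ is specified by a next mode $p_a$, a *position* $\sigma_a\in(0,1)$, a stochastic matrix $P_a$ on $Y$ and functions $h_a:Y\to[0,\frac14]$ and $\kappa_a:Y\to\mathbb R_+$. In state $(p,y)$ it has the following outcomes.

| probability | cost | next state |
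|---|---|---|
| $\frac34P_a(y,y')$ | $\sigma_a$ | $(p_a,y')$ |
| $h_a(y)$ | $\sigma_a+\kappa_a(y)/h_a(y)$ | $\partial$ |
| $\frac14-h_a(y)$ | $0$ | $\partial$ |

We call the cost in the second row the *high cost*. It will always lie in $[1,4]$, except for one action with $h_a=\kappa_a=0$, where this row is absent. In particular $0\le C^\infty\le8$. Put
$$\varphi_a(y,s):=\kappa_a(y)+h_a(y)(\sigma_a-s)+\tfrac34(\sigma_a-s)^+ .$$
This is a lower bound for $\mathbb E[(C_0-s)^+]$ under action $a$, with equality for $s\in[0,1]$. Hence
$$\begin{aligned}Lw((p,y),s,a)&\ge\varphi_a(y,s)&&\text{for }s\in\mathbb R,\\ Lw((p,y),s,a)&\le\varphi_a(y,s)+8\beta&&\text{for }s\in[0,1].\end{aligned}\tag{4.2}$$

For a distribution $\nu$ on $Y$ and $\alpha\in(0,1)$ we consider the outer problem
$$H(p,\nu,\alpha,s):=\alpha s+\sum_y\nu(y)\,w((p,y),s),\qquad\Gamma(p,\nu,\alpha):=\min_{s\in\mathbb R}H(p,\nu,\alpha,s).$$
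We call $(p,\nu,\alpha,s)$ *minimal* if $s$ attains this minimum. The function $w(x,\cdot)$ has slope $-1$ on $(-\infty,0]$ and vanishes on $[8,\infty)$. So all minimum points lie in $[0,8]$, where $0\le w\le8$. It follows that
$$|\Gamma(p,\nu,\alpha)-\Gamma(p,\tilde\nu,\tilde\alpha)|\le8\big(\|\nu-\tilde\nu\|_1+|\alpha-\tilde\alpha|\big).\tag{4.3}$$

Let $U_a=(\sigma_a-\eta,\sigma_a+\eta)\subset(0,1)$ with $\eta>8\beta$. We say that $a$ is *dominant* on $U_a$ if it is the only minimizer of $Lw((p,y),s,\cdot)$ for all $s\in U_a$ and all $y\in Y$. In this situation the decision maker observes $y$, but the threshold alone determines her action.

**Lemma 4.1.** *Let $a$ be dominant on $U_a$, and suppose that $\alpha_a:=\frac43(\alpha-\nu h_a)$ lies in $(0,1)$. Then*
$$\min_{s\in U_a}H(p,\nu,\alpha,s)=V_a:=\nu\kappa_a+\alpha\sigma_a+\tfrac34\beta\,\Gamma(p_a,\nu P_a,\alpha_a).$$
*If $(p,\nu,\alpha,s)$ is minimal and $s\in U_a$, then $\big(p_a,\nu P_a,\alpha_a,\frac{s-\sigma_a}\beta\big)$ is minimal as well.*

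*Proof.* We have $w(\partial,s)=s^-$. For $s=\sigma_a+\beta s'\in U_a$, dominance therefore gives
$$w((p,y),s)=\kappa_a(y)-\beta h_a(y)s'+\tfrac34\beta\sum_{y'}P_a(y,y')\,w((p_a,y'),s').$$
Consequently
$$H(p,\nu,\alpha,s)=\nu\kappa_a+\alpha\sigma_a+\tfrac34\beta\,H(p_a,\nu P_a,\alpha_a,s').$$
The minimum points of the last function lie in $[0,8]$, and $\sigma_a+\beta[0,8]\subset U_a$. Both statements follow. □

In the situation of the second statement we say that $(p,\nu,\alpha,s)$ *selects* $a$, and we call the new quadruple its *successor*.

We now specify the modes. For a number $\lambda\in[\frac14,\frac34]$ we take a copy $(\lambda,p)$ of each mode $p$ of the program. Its actions are the instructions $a\in A(p)$, with next mode $(\lambda,p_a)$. Define the matrix $\hat M_a$ and the vector $\hat\ell_a$ by
$$\hat M_a(1,z)=(1,M_a(z)),\qquad\hat\ell_a\cdot(1,z)=\ell_a(z).$$
Fix a rational $\delta>0$ with $\delta|c_a|\le\frac14$ for all $a$. Let $\varepsilon:=\frac1{3(d+1)}$, so that $\varepsilon\Lambda=\frac43$, and let $S_0$ be the matrix with all entries $\frac1{d+1}$. For a small $\rho>0$ we set
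$$\begin{aligned}\sigma_a&:=\tfrac12+\delta c_a,& P_a&:=P[S_0,\varepsilon\hat M_a],\\ h_a&:=\tfrac\lambda4+\rho\,b_a\,\chi[(1,0,\dots,0)],\qquad&\kappa_a&:=\lambda(1-\sigma_a)+\rho\delta\,\chi[\hat\ell_a].\end{aligned}\tag{4.4}$$
Constants in $O(\cdot)$ will depend only on the program and on $\delta$. For small $\rho$ we have $0<h_a<\frac14$ and $\kappa_a>0$, and the high cost $4-3\sigma_a+O(\rho)$ lies in $[1,4]$.

We say that the triple $\big((\lambda,p),\ \nu[u(1,z)],\ \lambda+\rho ue\big)$ *represents* the configuration $(p,z,e)$ at *scale* $u$.

**Lemma 4.2.** *For every sufficiently small $\rho>0$ there is $\beta(\rho)>0$ such that the following holds for all $\beta\le\beta(\rho)$, $\lambda\in[\frac14,\frac34]$ and $u\in(0,\rho]$. Suppose that the first three entries of a minimal quadruple represent at scale $u$ a configuration with $\|z\|_\infty\le2$ and $|e|\le1$. Then the quadruple selects a permitted instruction, and its successor represents the next configuration (3.1) at scale $\varepsilon u$.*

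*Proof.* We omit $\lambda$ from the modes. We first locate the minimum points. Let $\psi(t):=\frac34\big(\lambda t^++(1-\lambda)t^-\big)$, so that $\frac3{16}|t|\le\psi(t)\le\frac9{16}|t|$. By (4.4),
$$\lambda s+\varphi_a(y,s)=\lambda+\psi(s-\sigma_a)+O(\rho),\qquad s\in[0,8].\tag{4.5}$$
Let $\eta$ be one tenth of the smallest distance between two positions of the same mode. For $s\in U_a$ and $a'\ne a$ we have
$$\psi(s-\sigma_{a'})-\psi(s-\sigma_a)\ge\tfrac{27}{16}\eta-\tfrac9{16}\eta>\eta .$$
By (4.2) and (4.5), every $a$ is dominant on $U_a$ when $\rho$ and $\beta$ are small.

Now let $\nu$ be arbitrary and $|\alpha-\lambda|\le\rho$. At a position we have $H\le\lambda+O(\rho+\beta)$. At a point of $[0,8]$ outside all intervals $U_a$ we have $H\ge\lambda+\frac3{16}\eta-O(\rho)$. So for small $\rho$ and $\beta$ every minimum point lies in some $U_a$. Moreover $\alpha_a=\lambda+O(\rho)\in(0,1)$ for all $a$. By Lemma 4.1,
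$$\Gamma(p,\nu,\alpha)=\min_{a\in A(p)}V_a,\tag{4.6}$$
and a minimal quadruple selects an instruction which attains this minimum.

Next take $\nu=\nu[0]$ and $\alpha=\lambda$. By (4.1) we have $\nu P_a=\nu[0]$, $\alpha_a=\lambda$ and $\nu\kappa_a+\lambda\sigma_a=\lambda$ for every $a$. Thus (4.6) reads
$$\Gamma(p,\nu[0],\lambda)=\lambda+\tfrac34\beta\min_{a\in A(p)}\Gamma(p_a,\nu[0],\lambda).$$
The right-hand side defines a contraction on functions of $p$. Hence $\Gamma(p,\nu[0],\lambda)$ equals $\Gamma_0:=\lambda/(1-\frac34\beta)$ for every mode $p$.

Finally let $\nu=\nu[u(1,z)]$ and $\alpha=\lambda+\rho ue$. From (4.1) and (4.4) we obtain
$$\nu P_a=\nu\big[\varepsilon u(1,M_a(z))\big],\qquad\alpha_a=\lambda+\rho\,\varepsilon u\,\Lambda(e-b_a),$$
$$\nu\kappa_a+\alpha\sigma_a=\lambda+\tfrac12\rho ue+\rho\delta u\,\big(\ell_a(z)+c_ae\big).$$
The first line is the statement about the successor.

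For every $a$ we have $\|\nu P_a-\nu[0]\|_1\le\|\nu-\nu[0]\|_1\le2u$ and, for small $\rho$, $|\alpha_a-\lambda|\le\frac83\rho u\le u$. So (4.3) gives $|\Gamma(p_a,\nu P_a,\alpha_a)-\Gamma_0|\le24u$. Up to a term which does not depend on $a$, the value $V_a$ therefore equals $\rho\delta u$ times the score, with an error of at most $18\beta u$. The score of the selected instruction exceeds the smallest score by at most $36\beta/(\rho\delta)$. This bound does not depend on $u$, and it is at most 1 for $\beta\le\rho\delta/36$. □

The copy with index $\lambda$ can only be started when $|\alpha-\lambda|\le\rho^2$. To reach all levels we add a *search mode* $p_0$. Fix $\rho$ as in Lemma 4.2 such that $1/\rho$ is an even integer, and put $n:=\rho^{-2}$. We keep only the copies whose index is a *grid point* $\lambda=l/n\in[\frac14,\frac34]$ with $l\in\mathbb N$. Both $\frac14$ and $\frac34$ are grid points. The actions of the search mode are as follows.

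| action | $\sigma_a$ | $h_a$ | $\kappa_a$ | effect on the registers | next mode |
|---|---|---|---|---|---|
| up | $\frac78$ | $0$ | $0$ | $z_1\mapsto z_1/2$ | $p_0$ |
| down | $\frac18$ | $\frac14$ | $\frac38$ | $z_2\mapsto z_2/2$ | $p_0$ |
| $\lambda=l/n$ | $1-\lambda$ | $\frac\lambda4$ | $\frac{\lambda^2}2$ | $z_3\mapsto2^{-l}z_3$ | $(\lambda,p_*)$ |

Here $P_a:=P[\mathrm{Id},M]$, where $M$ is the diagonal matrix which has the listed effect and leaves all other coordinates fixed. So the scale does not change in the search mode. The high costs are $\frac{13}8$ and $1+\lambda$. This completes the base model. It is rational and does not depend on $\beta$.

**Lemma 4.3.** *For all sufficiently small $\beta$, every minimal quadruple $(p_0,\nu,\alpha,s)$ selects an action $a$, and one of the following holds.*

a) *$a=\mathrm{up}$, $\alpha\le\frac13$ and $\alpha_a=\frac43\alpha$.*

b) *$a=\mathrm{down}$, $\alpha\ge\frac23$ and $1-\alpha_a=\frac43(1-\alpha)$.*

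c) *$a=\lambda=l/n$, and $\alpha=(l+\frac34e_0)/n$ and $\alpha_a=\lambda+\rho^2e_0$ for some $e_0\in[-1,1]$.*

*Proof.* In this mode $\varphi_a$ does not depend on $y$. We first check that
$$\varphi_{a'}(\sigma_a)>\varphi_a(\sigma_a)\qquad\text{for }a'\ne a.\tag{4.7}$$
Let $\phi(s):=\frac12(1-s)^2$. For $s\in[0,1]$ and $t:=|s-\sigma_\lambda|$ we have
$$\varphi_\lambda(s)-\phi(s)=\begin{cases}t\big(\frac34\lambda-\frac t2\big),&s\ge\sigma_\lambda,\\ t\big(\frac34(1-\lambda)-\frac t2\big),&s\le\sigma_\lambda.\end{cases}$$
This is positive unless $s=\sigma_\lambda$. At the points $\frac14,\frac34$ the convex function $\phi$ has the values $\frac9{32},\frac1{32}$. The functions $\varphi_{\rm up}$ and $\varphi_{\rm down}$ are affine between these points, with the larger end values $\frac{15}{32},\frac3{32}$ and $\frac{11}{32},\frac7{32}$. This proves (4.7) when $a$ is a grid point. At $\frac78$ only $\varphi_{\rm up}$ vanishes. At $\frac18$ we have $\varphi_{\rm down}=\frac{48}{128}$, whereas $\varphi_\lambda\ge\phi=\frac{49}{128}$ and $\varphi_{\rm up}=\frac9{16}$. So (4.7) holds. By continuity and (4.2), there is $\eta\in(0,\frac1{4n}]$ such that for small $\beta$ every $a$ is dominant on $U_a$.

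Next we show that all minimum points lie in $[\frac18,\frac78+8\beta]$. To the right of this interval $w((p_0,y),\cdot)=0$, as the action up shows, so $H$ is strictly increasing there. The expected stage costs of down, up and $\lambda$ are $\frac12$, $\frac{21}{32}$ and $\frac12+\frac14(1-\lambda)^2$. Under down the cost is at least $\frac18$. For $s\le\frac18$ the quantity $Lw((p_0,y),s,a)+s$ is therefore constant and at most $\frac12+8\beta$ if $a=\mathrm{down}$. For the other actions it is at least $\frac12+\frac1{64}$. So for small $\beta$ the function $H$ has slope $\alpha-1<0$ on $(-\infty,\frac18]$.

Now let $\varphi:=\min_a\varphi_a$ and consider, for $\alpha\in[0,1]$, the limit problem
$$\min_{1/8\le s\le7/8}\{\alpha s+\varphi(s)\}.\tag{4.8}$$
Between two neighbouring positions every $\varphi_a$ is affine. Hence $\varphi$ is concave there, and by (4.7) it is not affine. So every solution of (4.8) is a position. The objective at $\sigma_a$ is $\kappa_a+\alpha\sigma_a$. After subtracting $\alpha-\frac12\alpha^2$, its values for up, down and $\lambda$ are
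$$\tfrac12\alpha\big(\alpha-\tfrac14\big),\qquad\tfrac12(1-\alpha)\big(\tfrac34-\alpha\big),\qquad\tfrac12(\alpha-\lambda)^2 .$$
Comparison with $\lambda=\frac14$ shows that up can be optimal only if $\alpha\le\frac14$. Likewise, down can be optimal only if $\alpha\ge\frac34$. For $\alpha\notin[\frac14,\frac34]$ one of the first two values is non-positive and the third is positive. So a grid point $\lambda$ can be optimal only if $|\alpha-\lambda|\le\frac1{2n}$.

Take any sequence of minimal quadruples in mode $p_0$ with discount factors tending to zero. By (4.2) and the bounds on the minimum points, every accumulation point of the pairs $(\alpha,s)$ consists of a number in $[0,1]$ and a solution of (4.8) for this number. Hence for all small $\beta$, uniformly in $\nu$ and $\alpha$, there is an action $a$ with $s\in U_a$ and
$$\alpha\le\tfrac14+\eta,\qquad\alpha\ge\tfrac34-\eta\qquad\text{or}\qquad|\alpha-\lambda|\le\tfrac1{2n}+\eta,$$
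according as $a$ is up, down or $\lambda$. Since $\eta\le\frac1{4n}\le\frac1{16}$ and $\alpha_a=\frac43(\alpha-h_a)$, this gives a), b) or c). In each case $\alpha_a\in(0,1)$, so $a$ is selected. □

We can now prove the main result.

**Theorem 4.4.** *Let $k\ge2$ and $\beta_0\in(0,1)$. There are finite models $\mathcal M(q)$, $q\in[-1,1]$, with the following properties.*

a) *The models have the same states and actions, with $D(x_0)=\{1,\dots,k\}$ and at most two actions in every other state. The transition probabilities out of $x_0$ are affine functions of $q$ with rational coefficients. All other data are rational and do not depend on $q$.*

b) *For all closed sets $F_1,\dots,F_k$ with union $(0,1)$ there is a $q$ such that, for every $\beta\in(0,\beta_0]$, the optimality regions of $\mathcal M(q)$ are $R_i=F_i$, $i=1,\dots,k$.*

c) *If the sets $F_i$ are effectively closed, $q$ can be chosen rational.*

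*Proof.* Choose $\beta_1\le\frac12$ such that Lemmas 4.2 and 4.3 hold for all $\beta\le\beta_1$. We first treat these discount factors and ignore the bound on the number of actions.

Take $k$ disjoint versions of the base model. In version $i$, raise by 1 all costs incurred in the modes $(\lambda,\mathrm{alarm}_i)$. In the initial state $x_0$, action $i$ costs nothing and leads to the state $(p_0,y)$ of version $i$ with probability $\nu_0(y)$, where
$$\nu_0:=\nu\big[\rho(1,z^0)\big],\qquad z^0:=(1,1,1,2^{-n},q,0,1,\dots,1).$$
Given $F_1,\dots,F_k$, choose $\zeta$ with $O_i(\zeta)=(0,1)\setminus F_i$ and put $q:=q(\zeta)$. In case c) we can take $q$ rational, as noted in Section 3.

Fix $\tau\in(0,1)$ and let $\alpha_0:=1-\tau$. We mark the quantities of version $i$ by a superscript $i$. Then $w^i\ge w$, and (2.1) gives $G_i(\tau)=\beta\,\Gamma^i(p_0,\nu_0,\alpha_0)$. We claim that
$$\Gamma^i(p_0,\nu_0,\alpha_0)=\Gamma(p_0,\nu_0,\alpha_0)\iff\tau\in F_i.\tag{4.9}$$
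Since $\Gamma^i\ge\Gamma$ and the sets $F_i$ cover $(0,1)$, this implies $R_i=F_i$.

Let $(p_0,\nu_0,\alpha_0,s_0)$ be any minimal quadruple of the base model, and follow its successors. By Lemma 4.3 we have $\alpha\le\frac49$ after up and $\alpha\ge\frac59$ after down. So neither of these actions can follow the other. Neither can be repeated forever, because each repetition multiplies $\alpha$ or $1-\alpha$ by $\frac43$. Thus up is selected $j$ times and down $j'$ times, with $jj'=0$, and then a grid point $\lambda=l/n$ is selected.

The formulas of Lemma 4.3 show that $\tau$ satisfies (3.2). By (4.1), the next quadruple represents the configuration (3.3) at scale $\rho$. From there on, Lemma 4.2 and Lemma 3.2 a) show inductively that all successors exist and that the selected instructions form a run. We obtain an infinite sequence of minimal quadruples $(p_m,\nu_m,\alpha_m,s_m)$ with selected actions $a_m$. By Lemma 3.2 b), the mode $(\lambda,\mathrm{alarm}_i)$ occurs in this sequence if and only if $\tau\notin F_i$.

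Put $\Delta_m(y):=w^i((p_m,y),s_m)-w((p_m,y),s_m)$, so that $0\le\Delta_m\le2$.

Suppose that $\tau\in F_i$. Then no $p_m$ is a mode with raised costs. Using $a_m$ in version $i$ gives $\Delta_m\le\frac34\beta P_{a_m}\Delta_{m+1}$ for all $m$. Hence $\Delta_0=0$, and the two values in (4.9) agree.

Suppose now that $\tau\notin F_i$, and let $p_m=(\lambda,\mathrm{alarm}_i)$. The only action of this mode incurs with positive probability a high cost, which is at least $1>s_m$. Raising the costs therefore gives $\Delta_m>0$ on all of $Y$. This property passes from $\Delta_{m'+1}$ to $\Delta_{m'}$. Indeed, the value of $a_{m'}$ is then strictly larger in version $i$ than in the base model, and by dominance every other action is strictly suboptimal already in the base model. Thus $\Delta_0>0$.

So $H^i>\Gamma$ at every minimum point of $H(p_0,\nu_0,\alpha_0,\cdot)$. At all other points $H^i\ge H>\Gamma$. Since $H^i$ attains its minimum, $\Gamma^i>\Gamma$. This proves (4.9).

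Finally choose $K\in\mathbb N$ such that $\beta_0^K\le\beta_1$ and no state has more than $2^{K-1}$ actions. Replace every stage by $K$ stages. The first $K-1$ of them are free of cost and serve to pick the action by binary choices. The last one performs the original transition and incurs its cost. In $x_0$ we instead perform the cost-free transition at once and then wait for $K-1$ stages. With discount factor $\beta\le\beta_0$, the total cost of the new model is $\beta^{K-1}$ times the total cost of the old model with discount factor $\beta^K\le\beta_1$. As $AVaR_\tau$ is positively homogeneous, the optimality regions are the same. The new model satisfies a). □

Together with Lemma 2.3 we obtain the announced characterization.

**Corollary 4.5.** *Let $\beta\in(0,1)$, $k\ge2$ and $F_1,\dots,F_k\subset(0,1)$.*

a) *The sets are the optimality regions of a finite model with discount factor $\beta$ if and only if they are closed and cover $(0,1)$.*

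b) *For rational $\beta$, they are the optimality regions of a rational finite model with discount factor $\beta$ if and only if they are effectively closed and cover $(0,1)$.*

In particular, the choice $F_2=(0,1)$ shows that every closed set $F_1$ is an optimality region. By Lemma 2.3 c), the infinite horizon is essential.

## 5. Examples

The models of Theorem 4.4 are large. The simplest irregularity, an infinite number of switches, already occurs with four states and can be checked by hand.

**Example 5.1.** Let $\beta=\frac14$ and $E=\{x_0,x_1,x_2,\partial\}$, where $\partial$ is absorbing and free of cost. Only $x_0$ offers a choice. Action 1 costs 2 and leads to $x_1$. Action 2 leads with probability $\frac12$ to $x_2$ at cost 7, and otherwise to $\partial$ at cost 0. In $x_1$ and $x_2$ the process stays with probability $\frac14$, at cost 30 and 15 respectively, and otherwise moves to $\partial$ at cost 0.

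Let $T$ satisfy $\mathbb P(T\ge m)=4^{-m}$ for $m\in\mathbb N_0$. Under action 1 the total cost is $12-10\cdot4^{-T}$. Under action 2 it is $12-5\cdot4^{-T}$ or $0$, with probability $\frac12$ each. Summing geometric series gives $G_i(\tau)=12\alpha-B_i(\alpha)$. Here $B_1$ is the linear interpolation of $8\alpha^2$ at the nodes $1,\frac14,\frac1{16},\dots$, and $B_2$ is the one at the nodes $1,\frac12,\frac18,\frac1{32},\dots$.

For $\gamma=2^{-m}$ with $m\ge2$ and $\alpha\in[\gamma,2\gamma]$, the two interpolation errors are $8(\alpha-\gamma)(4\gamma-\alpha)$ and $8(\alpha-\frac\gamma2)(2\gamma-\alpha)$. Their difference changes sign exactly at $\alpha=\frac65\gamma$. So the optimal action alternates at $\tau=0.7,\ 0.85,\ 0.925,\dots$, as illustrated in Table 1.

| $\tau$ | $0.5$ | $0.7$ | $0.75$ | $0.85$ | $0.875$ |
|---|---|---|---|---|---|
| action 1 | $6$ | $26/3$ | $10$ | $31/3$ | $10.5$ |
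| action 2 | $8$ | $26/3$ | $9$ | $31/3$ | $11$ |

Table 1. $AVaR_\tau$ of the total cost in Example 5.1.

Theorem 4.4 gives much stronger examples, still with rational data.

**Corollary 5.2.** *Let $\beta_0,\gamma\in(0,1)$. For each of the following statements there is a rational finite model with at most two actions per state in which it holds for all $\beta\le\beta_0$.*

a) *There is a set of levels of Lebesgue measure greater than $1-\gamma$, accumulating at 0 and 1, such that in every neighbourhood of each of its points each of the two first actions is somewhere the only optimal one.*

b) *Action 1 is optimal on a set of levels of measure greater than $1-\gamma$, but at no rational level.*

c) *At the level $\tau=1-\frac1m$, $m\ge2$, the only optimal first action is 1 if $m$ is prime and 2 otherwise.*

*Proof.* In each case we list disjoint open sets $O_1,O_2$ by an algorithm and apply Theorem 4.4 to their complements.

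For a), construct a Cantor set in $[0,1]$ by removing in step $m\ge1$ an open middle interval of length $\gamma'4^{-m}$ from each remaining interval, where $\gamma'\in(0,\gamma)$ is rational. The removed intervals have total length $\gamma'/2$. Put those of the odd steps into $O_1$ and those of the even steps into $O_2$. Every point of the Cantor set, including 0 and 1, is a limit of intervals of both kinds.

For b), let $O_2=\emptyset$ and let $O_1$ be a union of rational intervals of total length less than $\gamma$ which cover the rational levels.

For c), choose disjoint rational intervals around the points $1-\frac1m$. Put the $m$-th one into $O_2$ if $m$ is prime and into $O_1$ otherwise. □

**Remark 5.3.** Such examples necessarily depend on an exact balance of the data. Consider a finite model with two first actions, and let $J_i(\tau):=G_i(\tau)/(1-\tau)$. These functions are continuous, bounded and non-decreasing. So $J_1-J_2$ extends to a continuous function of bounded variation on $[0,1]$. By a theorem of Banach (1925), such a function takes almost every value only finitely often. If a fee $c\ge0$ is charged for choosing action 2 at time 0, then for almost every $c$ the optimal first action switches only finitely often. Theorem 4.4 shows that at an exceptional fee, closedness and the covering property are all that can be asserted.

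## References

Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fund. Math.* **7**, 225–236.

Bäuerle, N. & Ott, J. (2011). Markov Decision Processes with Average-Value-at-Risk criteria. *Math. Methods Oper. Res.* **74**, 361–379.

Bäuerle, N., Pitera, M. & Stettner, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.

Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33**, 719–726.

Chow, Y., Tamar, A., Mannor, S. & Pavone, M. (2015). Risk-sensitive and robust decision-making: a CVaR optimization approach. *Advances in Neural Information Processing Systems* **28**.

Godbout, M. & Durand, A. (2025). On the fundamental limitations of dual static CVaR decompositions in Markov decision processes. arXiv:2507.14005.

Hau, J. L., Delage, E., Ghavamzadeh, M. & Petrik, M. (2023). On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477.

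Koiran, P., Cosnard, M. & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* **132**, 113–128.

Madani, O., Hanks, S. & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147**, 5–34.

Marthe, A., Bounan, S., Garivier, A. & Vernade, C. (2025). Efficient risk-sensitive planning via entropic risk measures. Preprint.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Muni, A., Taboga, V., Derman, E., Bacon, P.-L. & Delage, E. (2026). Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778.

Pflug, G. C. & Pichler, A. (2016). Time-consistent decisions and temporal decomposition of coherent risk functionals. *Math. Oper. Res.* **41**, 682–699.

Piribauer, J. & Baier, C. (2024). Positivity-hardness results on Markov decision processes. *TheoretiCS* **3**, Article 9.

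Rockafellar, R. T. & Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443–1471.

Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.

Siegelmann, H. T. & Sontag, E. D. (1994). Analog computation via neural networks. *Theoret. Comput. Sci.* **131**, 331–360.

Smallwood, R. D. (1966). Optimum policy regions for Markov processes with discounting. *Oper. Res.* **14**, 658–669.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* **21**, 303–309.
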